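# The Exact Step-Size Threshold of the Forward–Backward Accelerated S-Algorithm with Convergent Parameters for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The forward–backward accelerated S-algorithm is known to minimize a sum of two convex functions, one with an $L$-Lipschitz gradient, for step sizes below $2/L$. We determine exactly how far this range extends when the step sizes tend to $c>0$, the inner weights tend to $\beta\in(0,1)$, the outer weights tend to $1$, and the nonnegative inertial parameters tend to $0$. For an explicit function $h(\beta)>2$, the iterates converge weakly to a minimizer of every solvable problem in a Hilbert space if $cL<h(\beta)$. If $cL\ge h(\beta)$, they can fail to do so in dimension at most two, even without inertia. The graph of $h$ consists of three algebraic arcs, with $h(1/2)=3$ and $\max h=8(8+\sqrt{10})/27\approx3.307$. As an application, we find all pairs of alternating step sizes for which gradient descent converges on every solvable smooth convex problem.

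**Keywords:** convex minimization; forward–backward algorithm; S-iteration; long step sizes; periodic orbit

## 1. Introduction

Let $H$ be a real Hilbert space. Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. For every $c>0$, the minimizers of $F=f+g$ are the fixed points of the *forward–backward operator*
$$T_c=\operatorname{prox}_{cg}(I-c\nabla f).$$
If a minimizer exists and $c<2/L$, the iterates of $T_c$ converge weakly to one; see [1].

The S-iteration was introduced by Agarwal et al. [2] and applied to constrained minimization by Sahu [3]. Bussaban et al. [4] combined it with inertia and forward–backward operators. Later, Janngam and Wattanataweekul [5] studied an accelerated S-algorithm for $G$-nonexpansive mappings, with outer weights tending to $1$ and summable inertia. They deduced that its forward–backward version converges in $\mathbb R^n$ for step sizes in $(0,2/L)$ [5, Theorem 3]. This restriction serves to make $T_c$ nonexpansive.

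Longer steps are known to be possible in other schemes. Giselsson [6] allows $c<4/L$, provided that every step is sufficiently under-relaxed. In the algorithm of [5], however, the second step of each iteration is asymptotically unrelaxed. For $g=0$, Grimmer [7] proved convergence rates for certain periodic patterns, including the alternation of $1.5/L$ and $(3-\eta)/L$ for small $\eta>0$. This is the closest earlier result that we know. Altschuler and Parrilo [8] obtained acceleration from a particular nonperiodic schedule, and Bok and Altschuler [9] extended it to the proximal gradient method. All of these results give sufficient conditions.

Here we find the exact step-size range for the algorithm of [5], under the additional assumption that its inner weights converge to some $\beta\in(0,1)$. The algorithm converges on all problems precisely when $cL<h(\beta)$. For small and large $\beta$, the threshold comes from one-dimensional examples with $g=0$. For $1/3<\beta<(5-\sqrt{17})/2$, it comes from a planar projected gradient cycle and is strictly smaller than the threshold for $g=0$. The Lyapunov function, the cycles and the threshold are new to our knowledge. The general techniques of combining interpolation inequalities and of constructing cycles are taken from [10–12].

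Section 2 collects the tools and defines $h$. Section 3 proves convergence below the threshold and gives the matching counterexamples. Section 4 contains applications, Section 5 gives numerical values, and Section 6 concludes.

## 2. Preliminaries

We write $(f,g)\in\mathcal P_L$ if $f$ and $g$ are as above and $F$ has a minimizer. The minimum value is denoted by $F^*$.

**Lemma 1** ([1]). *Let $(f,g)\in\mathcal P_L$ and $x,z,u\in H$. Then*

(i) $f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(z)\|^2$;

(ii) *$u=T_cx$ if and only if $(x-u)/c-\nabla f(x)\in\partial g(u)$.*

Put $d=x-z$, $r=T_cx-T_cz$ and $p=c(\nabla f(x)-\nabla f(z))$. Lemma 1 and the monotonicity of $\partial g$ give
$$\langle p,cLd-p\rangle\ge0,\qquad \langle d-p-r,r\rangle\ge0.\tag{1}$$
Therefore
$$\langle d-r,d\rangle\ge\|d-r\|^2-\langle p,d-r\rangle+\frac{\|p\|^2}{cL}\ge\Big(1-\frac{cL}4\Big)\|d-r\|^2.\tag{2}$$
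In particular, $I-T_c$ is monotone when $cL\le4$.

**Remark 1.** Replacing $(f,g,L)$ by $(cf,cg,cL)$ reduces the step size $c$ to $1$. Subtracting a continuous affine function from $f$ and adding it to $g$ changes neither $F$ nor any $T_c$. We call this second operation *tilting*.

**Lemma 2** ([13]). *Let $\varphi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\theta_n\le\theta<1$. If $\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n$, then $\{\varphi_n\}$ converges.*

**Lemma 3** (Opial; see [1]). *Let $\emptyset\ne Z\subset H$. Suppose that $\lim\|x_n-x^*\|$ exists for every $x^*\in Z$ and that all weak sequential cluster points of $\{x_n\}$ lie in $Z$. Then $\{x_n\}$ converges weakly to a point of $Z$.*

We now describe the middle arc of the threshold. Set
$$s_0=\frac{\sqrt{17}-3}4>\frac5{18},\qquad \beta_*=\frac{5-\sqrt{17}}2\approx0.438.$$
For $s\in[s_0,1/2]$, define $h=h_s>2$ and $\beta=\beta(s)$ by
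$$\frac{h^2}{4(h-1)}=(1+s)^2(1-s),\qquad \beta=\frac{h-2}{(1+s)(h-1)}.\tag{3}$$
Subtracting $1$ from the first equation gives
$$\frac{(h-2)^2}{4(h-1)}=s(1-s-s^2).\tag{4}$$

**Lemma 4.** *On $[s_0,1/2]$ the following hold:*

(i) *$3\le h_s\le h_{1/3}=8(8+\sqrt{10})/27<10/3$;*

(ii) *$h_s\le\min\{2/(1-\beta(s)),\,1+1/\beta(s)\}$, with equality exactly at the endpoints;*

(iii) *$\beta(s)$ decreases strictly from $\beta_*$ to $1/3$.*

**Proof.** The function $\phi(h)=h^2/(4(h-1))$ increases on $(2,\infty)$. The function $N(s)=(1+s)^2(1-s)$ has derivative $(1+s)(1-3s)$. Moreover, $N(1/4)>N(1/2)=\phi(3)$ and $N(1/3)=32/27$. This gives (i).

By (3), the two bounds in (ii) are equivalent to $h_s\le1+1/s$ and $h_s\le3+s$, respectively. They follow, with the equality cases, from
$$\phi(1+1/s)-N(s)=\frac{(1+s)^2(1-2s)^2}{4s},\qquad \phi(3+s)-N(s)=\frac{(2s^2+3s-1)^2}{4(2+s)}.$$
In particular, $\beta(1/2)=1/3$ and $\beta(s_0)=1/(2+s_0)=\beta_*$. Finally,
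$$(1+s)\frac{d}{ds}\log\beta(s)=\frac{4(h-1)}{h(h-2)^2}(1+s)^2(1-3s)-1.$$
This is negative for $s\ge1/3$. For $s<1/3$, it is at most $3\cdot\frac{16}9\cdot\frac16-1<0$. $\square$

**Definition 1.** The continuous function $h:(0,1)\to(2,10/3)$ is defined by
$$h(\beta)=\begin{cases}2/(1-\beta),&0<\beta\le1/3,\\ h_s,\ \text{ where }\beta=\beta(s),&1/3<\beta<\beta_*,\\ 1+1/\beta,&\beta_*\le\beta<1.\end{cases}$$
We refer to these ranges as Cases I, II and III.

## 3. Main Results

We study Algorithm 1 of [5] applied to forward–backward operators, as in [5, Theorem 3]. We require $\{\beta_n\}$ to converge, but we do not require $\{\theta_n\}$ to be summable.

> **Algorithm 1** (Forward–backward accelerated S-algorithm)
>
> **Initial.** Choose $y_0,x_1\in H$ and parameters with $0<c_n\to c>0$, $\alpha_n\to1$, $0\le\theta_n\to0$, and $\beta_n\in(0,1)$ with $\beta_n\to\beta\in(0,1)$.
>
> **Step $n\ge1$.** Compute
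> $$z_n=(1-\beta_n)x_n+\beta_nT_{c_n}x_n,$$
> $$y_n=(1-\alpha_n)T_{c_n}x_n+\alpha_nT_{c_n}z_n,$$
> $$x_{n+1}=y_n+\theta_n(y_n-y_{n-1}).$$

The choice $c_n=c$, $\beta_n=\beta$, $\alpha_n=1$, $\theta_n=0$ is called the *stationary case*.

Fix $\beta$ and write $h=h(\beta)$. For $d,e,p\in H$, define
$$v=d+e,\qquad r=v-d/\beta,\qquad\sigma=d-p-r,\tag{5}$$
$$A=\langle p,hd-p\rangle,\qquad B=\langle\sigma,r\rangle,\qquad\Psi=(h-1)\langle v,d\rangle-\frac{h-2}2\|v\|^2.\tag{6}$$
The value of $h$ enters the convergence proof through the following algebraic fact.

**Lemma 5.** *There are constants $\lambda>0$ and $\gamma,\kappa_1,\kappa_2\ge0$ such that*
$$h\lambda\le1+\gamma h,\qquad\gamma(h-1)(1-\beta)\le1+\gamma,\tag{7}$$
*and, for all $d,e,p\in H$,*
$$R:=\Psi-\lambda A-\gamma\beta(h-1)B-\frac h2\|\lambda p+\gamma e-d\|^2\ \ge\ \kappa_1A+\kappa_2B.\tag{8}$$

**Proof.** For $q>0$, put
$$p_q=\frac h2d-qr,\qquad\Sigma_q=\frac{h^2}4\|d\|^2-q(h-2)\langle d,r\rangle-q(2-q)\|r\|^2.$$
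Completing the square in $p$ gives
$$A+2qB=\Sigma_q-\|p-p_q\|^2.\tag{9}$$
We first choose $q\ge1/2$ and $k>0$ such that $\Psi\ge k\Sigma_q$.

*Case I.* Take $q=h/2$ and $k=(h-1)/h$. Since $1/\beta=h/(h-2)$, we have $\Psi=\frac h2\|d\|^2-\langle d,r\rangle-\frac{h-2}2\|r\|^2$. As $h\le3$,
$$\Psi-k\Sigma_q=\frac{h(3-h)}4\|d-r\|^2\ge0.$$

*Case II.* Take $q=2s(1+s)$ and $k=\dfrac{h-1}{2(1+s)(h-2)}$. By (3) and (4),
$$\Psi=\frac{(h-1)^2(1-s^2)}{2(h-2)}\|d\|^2-s(h-1)\langle d,r\rangle-\frac{h-2}2\|r\|^2=k\Sigma_q.\tag{10}$$

*Case III.* Take $q=(1+\beta)/2$ and $k=1/(1+\beta)$. Substituting $r=v-d/\beta$ gives $k\Sigma_q=(h-1)\langle v,d\rangle-\frac{3-\beta}4\|v\|^2$. As $\beta\ge\beta_*$,
$$\Psi-k\Sigma_q=\frac{5\beta-\beta^2-2}{4\beta}\|v\|^2\ge0.$$

We shall take $\kappa_1=k-\lambda$ and $\kappa_2=2kq-\gamma\beta(h-1)$. By (9), inequality (8) then becomes
$$(\Psi-k\Sigma_q)+k\|p-p_q\|^2-\frac h2\|\lambda p+\gamma e-d\|^2\ge0.\tag{11}$$

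Suppose first that $\beta\le1/2$. Put $m=h/2+q(1/\beta-1)$, so that $p_q=md-qe$ and $m\ge h/2+q$. We claim that $km\ge1$. In Case I, $km=(h-1)/(2\beta)$. In Case III, $km=1/\beta-1/2$. In Case II, Lemma 4(i) gives $k\ge7/12$ and $m\ge2$. This proves the claim.

Now take $\lambda=1/m$ and $\gamma=q/m$. Then $\lambda p+\gamma e-d=(p-p_q)/m$, and (11) follows from $k\ge1/m\ge h/(2m^2)$. We also have $\kappa_1\ge0$, and $\kappa_2\ge0$ because $2kq\ge2\gamma$ and $\beta(h-1)\le2$. The first inequality in (7) reads $h\le m+qh$, which holds because $m\ge h/2$ and $q\ge1/2$. The second follows from $\gamma\le1$ and $(h-1)(1-\beta)\le2$.

Suppose next that $\beta>1/2$, so that Case III applies. Take $\lambda=1/h$ and $\gamma=0$. Then (7) holds and $\kappa_1,\kappa_2\ge0$. Since $p_q=hd-qv$, the left side of (11) equals
$$\frac{2-\beta}{2(1+\beta)}\|hd-p\|^2-\langle hd-p,v\rangle+\frac{3\beta-1}{2\beta}\|v\|^2.$$
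This is nonnegative because $(2-\beta)(3\beta-1)-\beta(1+\beta)=2(2\beta-1)(1-\beta)\ge0$. $\square$

The next proposition provides a Lyapunov function. It combines the objective with a variant of the forward–backward envelope of [14].

**Proposition 1.** *Let $(f,g)\in\mathcal P_L$ with $L<h$, and let $T=T_1$. With $\lambda,\gamma$ from Lemma 5, put $\varepsilon=\frac{h\lambda}2(\frac1L-\frac1h)>0$ and*
$$V(z)=(1+\gamma)\big[f(z)+\langle\nabla f(z),Tz-z\rangle+g(Tz)\big]+\gamma(h-1)F(z)+\frac{h+\gamma}2\|z-Tz\|^2$$
*for $z\in\operatorname{dom}g$. Then the following hold:*

(i) *$V\ge(1+\gamma h)F^*$.*

(ii) *If $z'\in\operatorname{dom}g$, $x=Tz'$ and $z=(1-\beta)x+\beta Tx$, then*
$$(V+\varepsilon F)(z')-(V+\varepsilon F)(z)\ge\frac\varepsilon2\|x-z\|^2.$$

**Proof.** Both assertions are invariant under tilting and under adding a constant to $g$.

(i) We may assume that $f$, $\nabla f$ and $g$ vanish at a minimizer of $F$. Then $F^*=0$ and $g\ge0$. Lemma 1(i) gives $f(z)\ge\|\nabla f(z)\|^2/(2h)$. Hence, with $e=z-Tz$,
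$$V(z)\ge\frac1{2h}\|\nabla f(z)-he\|^2+\frac\gamma2\|\nabla f(z)-e\|^2\ge0.\tag{12}$$

(ii) Put $u=Tx$ and $w=Tz$. This time we normalize so that $f(z)=0$, $\nabla f(z)=0$ and $g(w)=0$. Set
$$d=x-z,\quad e=z-w,\quad e'=z'-x,\quad p=\nabla f(x),\quad t=\nabla f(z').$$
Then $v=x-w$ and $r=u-w$. By (1), $A,B\ge0$, and so $R\ge0$.

Lemma 1(i) gives
$$f(x)\ge\frac{\|p\|^2}{2L},\qquad f(z')\ge f(x)+\langle p,e'\rangle+\frac{\|t-p\|^2}{2L},\qquad f(z')\ge\frac{\|t\|^2}{2L}.\tag{13}$$
Add these with the weights $h\lambda$, $h\lambda$ and $1+\gamma h-h\lambda$, which are nonnegative by (7). With $E=\|p\|^2+\|t-p\|^2$, we obtain
$$(1+\gamma h)f(z')\ge\frac{1+\gamma h}{2h}\|t\|^2+\lambda\langle p,he'-t+p\rangle+\varepsilon E.\tag{14}$$

By Lemma 1(ii),
$$e\in\partial g(w),\qquad d/\beta-p=e+\sigma\in\partial g(u),\qquad e'-t\in\partial g(x).\tag{15}$$
The first two inclusions and convexity give
$$\begin{gathered}g(x)\ge\langle e,v\rangle,\qquad g(z')\ge\langle e,v+e'\rangle,\\ g(u)\le\langle e+\sigma,r\rangle,\qquad g(z)\le(1-\beta)g(x)+\beta g(u).\end{gathered}\tag{16}$$
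Using the second inequality of (7) and $\beta(v-r)=d$, we deduce
$$(1+\gamma)g(x)+\gamma(h-1)\big(g(z')-g(z)\big)\ge(1+\gamma)\langle e,v\rangle+\gamma(h-1)\big(\langle e,e'+d\rangle-\beta B\big).\tag{17}$$

The difference $V(z')-V(z)$ is the sum of the left sides of (14) and (17) and the quantity
$$-(1+\gamma)\langle t,e'\rangle+\frac{h+\gamma}2\big(\|e'\|^2-\|e\|^2\big).$$
Insert the right sides of (14) and (17), and note that $\Psi=\frac h2\|d\|^2+\langle d,e\rangle-\frac{h-2}2\|e\|^2$. The resulting lower bound is identically equal to the right side of
$$V(z')-V(z)\ge\frac1{2h}\big\|t-h(e'+\lambda p+\gamma e)\big\|^2+\frac\gamma2\|t-e'+e\|^2+R+\varepsilon E.$$
Hence
$$V(z')-V(z)\ge\varepsilon E.\tag{18}$$

Finally, the last two inclusions in (15) and convexity give
$$g(z')\ge g(x)+\langle e'-t,e'\rangle,\qquad g(z)\le g(x)-\langle d/\beta-p,d\rangle.\tag{19}$$
Since $f(z')\ge0=f(z)$, it follows that
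$$F(z')-F(z)\ge\tfrac12\|d\|^2-\tfrac12\|p\|^2-\tfrac14\|t\|^2\ge\tfrac12\|d\|^2-E.$$
Multiplying by $\varepsilon$ and adding (18) completes the proof. $\square$

We can now prove convergence below the threshold.

**Theorem 1.** *Let $H$ be a real Hilbert space, let $(f,g)\in\mathcal P_L$, and let $\{x_n\}$ be generated by Algorithm 1. If $cL<h(\beta)$, then $\sum_n\|x_n-T_{c_n}x_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a minimizer of $f+g$.*

**Proof.** By Remark 1, we may assume that $c=1$ and $L<h$. Put
$$u_n=T_{c_n}x_n,\quad w_n=T_{c_n}z_n,\quad d_n=x_n-z_n,\quad e_n=z_n-w_n,$$
$$\rho_n=\|x_n-u_n\|,\qquad\Delta_n=\|y_n-y_{n-1}\|,\qquad\Lambda_n=\rho_n+\rho_{n-1}+\rho_{n-2}+\Delta_{n-1}+\Delta_{n-2}.$$
The operators $T_{c_n}$ are uniformly Lipschitz. Hence $d_n$, $e_n$, $u_n-w_n$ and $y_n-x_n$ are $O(\rho_n)$, and $\Delta_n\le O(\rho_n)+\theta_{n-1}\Delta_{n-1}$. Since $\theta_n\to0$, there is a constant $M$ such that
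$$\sum_{n=3}^N(\Delta_n^2+\Lambda_n^2)\le M\Big(1+\sum_{n=3}^N\rho_n^2\Big)\quad\text{for all }N.\tag{20}$$

*Step 1: summability.* Inertia may move $x_n$ and $z_n$ out of $\operatorname{dom}g$, so we introduce $\hat z_n=(1-\beta)w_{n-1}+\beta u_n\in\operatorname{dom}g$. We have
$$x_{n+1}-w_n=(1-\alpha_n)(u_n-w_n)+\theta_n(y_n-y_{n-1}),$$
$$\hat z_n-z_n=(1-\beta)(w_{n-1}-x_n)+(\beta_n-\beta)(x_n-u_n).$$
Thus $x_n-w_{n-1}$, $\hat z_n-z_n$ and $\hat z_{n-1}-z_{n-1}$ are $o(\Lambda_n)$. Define
$$U_n=(1+\gamma)\big[f(z_n)-\langle\nabla f(z_n),e_n\rangle+g(w_n)\big]+\big(\gamma(h-1)+\varepsilon\big)F(\hat z_n)+\frac{h+\gamma}2\|e_n\|^2.$$
This quantity is invariant under tilting.

To estimate $U_{n-1}-U_n$, normalize so that $f(z_n)=0$, $\nabla f(z_n)=0$ and $g(w_n)=0$. Take
$$d=d_n,\quad e=e_n,\quad e'=e_{n-1},\quad p=\nabla f(x_n),\quad t=\nabla f(z_{n-1}).$$
These vectors are $O(\Lambda_n)$. Define the remaining quantities by (5) and (6). We repeat the proof of Proposition 1(ii), using

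- $(z',x,z)=(z_{n-1},x_n,z_n)$ in (13);
- $(z',x,u,z,w)=(\hat z_{n-1},w_{n-1},u_n,\hat z_n,w_n)$ in (16) and (19).

The inclusions (15) are replaced by
$$\frac{e}{c_n}\in\partial g(w_n),\qquad\frac{d}{\beta_nc_n}-p\in\partial g(u_n),\qquad\frac{e'}{c_{n-1}}-t\in\partial g(w_{n-1}).$$
Each of these subgradients, and each difference of points that occurs, is within $o(\Lambda_n)$ of the vector used in Proposition 1. Consequently, (13), (16), (19) and $A,B\ge0$ hold up to err$\text{ors}$ of size $o(\Lambda_n^2)$. By (8), $R\ge-o(\Lambda_n^2)$. Also, $f(\hat z_j)=f(z_j)+o(\Lambda_n^2)$ for $j=n-1,n$, since the tilted gradient at $z_j$ is $O(\Lambda_n)$. The same linear combination of inequalities therefore gives
$$U_{n-1}-U_n\ge\frac\varepsilon2\beta_n^2\rho_n^2-o(\Lambda_n^2).\tag{21}$$

For a lower bound on $U_n$, normalize as in Proposition 1(i) and use $f(\hat z_n)\ge f(z_n)+\langle\nabla f(z_n),\hat z_n-z_n\rangle$. The computation leading to (12) gives
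$$U_n-(1+\gamma h+\varepsilon)F^*\ge\frac1{2h}\|\nabla f(z_n)-he_n\|^2+\gamma(h-1)\langle\nabla f(z_n),\hat z_n-z_n\rangle\ge-o(\Lambda_n^2).$$
The last step follows by completing the square in $\nabla f(z_n)-he_n$.

Now sum (21). For every $\eta>0$, there is a constant $M_\eta$ such that
$$\sum_{n=3}^N\rho_n^2\le M_\eta+\eta\sum_{n=3}^N\Lambda_n^2\quad\text{for all }N.$$
Taking $\eta=1/(2M)$ and using (20), we obtain $\sum\rho_n^2<\infty$ and $\sum\Delta_n^2<\infty$.

*Step 2: convergence.* Let $x^*$ be a minimizer. For large $n$ we have $c_nL<4$, so (2) gives
$$\langle x_n-u_n,x_n-x^*\rangle\ge0,\qquad\langle e_n,z_n-x^*\rangle\ge0.$$
Moreover,
$$y_n=x_n-(1-\alpha_n+\alpha_n\beta_n)(x_n-u_n)-\alpha_ne_n,$$
and $1-\alpha_n+\alpha_n\beta_n$ and $\alpha_n$ are eventually positive. Hence $\|y_n-x^*\|^2\le\|x_n-x^*\|^2+O(\rho_n^2)$. With $\varphi_n=\|y_n-x^*\|^2$, the definition of $x_{n+1}$ now yields
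$$\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\Delta_n^2+O(\rho_{n+1}^2).$$
By Lemma 2, $\{\varphi_n\}$ converges. Since $x_n-y_n\to0$, so does $\{\|x_n-x^*\|\}$.

Finally, the vectors $(x_n-u_n)/c_n-\nabla f(x_n)+\nabla f(u_n)\in\partial F(u_n)$ tend to $0$, and $\{u_n\}$ is bounded. Thus $F(u_n)\to F^*$. By weak lower semicontinuity, every weak sequential cluster point of $\{x_n\}$ is a minimizer. Lemma 3 completes the proof. $\square$

The following theorem shows that the range in Theorem 1 cannot be enlarged for any $\beta$, not even by adding its endpoint.

**Theorem 2.** *Let $\beta\in(0,1)$ and $cL\ge h(\beta)$. There are $(f,g)\in\mathcal P_L$ on $\mathbb R$ or $\mathbb R^2$ and a starting point for which the stationary case of Algorithm 1 does not converge to a minimizer. In Cases I and II, the orbit has period two. In Case III, it remains at a point that is not a minimizer.*

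**Proof.** The classes $\mathcal P_L$ increase with $L$. By Remark 1, it suffices to take $c=1$ and $L=h$. Write $T=T_1$.

*Case I.* Let $g=0$, and let $f$ be the Huber function with $f'(\xi)=h\max\{-1,\min\{\xi,1\}\}$. Start at $x_1=h-1>1$. Then $z_1=h-1-\beta h=1$ and $x_2=1-h=-x_1$. By symmetry, $x_3=x_1$.

*Case III.* Let $g=0$ and $f(\xi)=h\xi^2/2$. Then $x_{n+1}=(1-h)(1-\beta h)x_n=x_n$, so any $x_1\ne0$ works.

*Case II.* Let $s\in(s_0,1/2)$ be as in (3), and put $q=2s(1+s)$ and $\chi=\dfrac{h(q-1)}{q(h-2)}$. By (3) and (4),
$$1-\chi^2=1-\frac{(1-s)(2s^2+2s-1)^2}{4s^3(1-s-s^2)}=\frac{(1-2s)(2s^2+3s-1)}{4s^3(1-s-s^2)}>0.$$
Hence there are linearly independent $d,r\in\mathbb R^2$ with
$$\|d\|=1,\qquad\|r\|=\frac h{2q},\qquad\langle d,r\rangle=\chi\|r\|.$$
For these vectors, $\Sigma_q=0$. Put $v=r+d/\beta\ne0$, $e=v-d$ and $p=p_q$. Then $A=h^2/4-q^2\|r\|^2=0$. By (9) and (10), also $B=\Psi=0$.

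Define the points
$$z=e/h,\qquad x=z+d,\qquad w=z-e,\qquad u=w+r=x-d/\beta.$$
Let $J$ be the reflection in the line $v^\perp$. We have $x-w=v$ and $\langle x+w,v\rangle=2\Psi/h=0$, so $w=Jx$.

We need the signs of several components along $v$. Put $\ell(\xi)=2(h-1)\langle\xi,v\rangle/\|v\|^2$. From $\Psi=0$ and (3), we obtain in turn
$$\begin{gathered}\ell(d)=h-2,\qquad\ell(e)=h,\qquad\ell(r)=(1-s)(h-1),\qquad\ell(u)=-s(h-1)<0,\\ \ell(e+p)=2(1-s^2)(h-1)>0,\qquad\ell(\sigma)=(1+s)(2s-1)(h-1)<0,\\ \ell(hd-p)=\tfrac h2\ell(d)+q\ell(r)>0.\end{gathered}\tag{22}$$
Note that $\langle\xi,\eta-J\eta\rangle$ has the sign of $\ell(\xi)\ell(\eta)$ for all $\xi,\eta\in\mathbb R^2$.

Consider the $J$-invariant compact convex sets
$$K=\operatorname{conv}\{e,\ e+p,\ Je,\ J(e+p)\},\qquad C=\operatorname{conv}\{w,\ u,\ Jw,\ Ju\}.$$
Let $g$ be the indicator function of $C$, and let
$$f(\xi)=\max_{\eta\in K}\Big\{\langle\eta,\xi\rangle-\frac{\|\eta\|^2}{2h}\Big\}.$$
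Then $f$ is convex and $\nabla f(\xi)=P_K(h\xi)$, where $P_K$ is the metric projection onto $K$. Since $C$ is compact, $(f,g)\in\mathcal P_h$. The operator $T=P_C(I-\nabla f)$ commutes with $J$.

Clearly $\nabla f(z)=e$, so $Tz=P_Cw=w$. Next, $hx-(e+p)=hd-p$. Since $A=0$, the functional $\langle hd-p,\cdot\rangle$ takes the same value at $e$ and $e+p$. By (22), it takes smaller values at their reflections. It is therefore maximized over $K$ at $e+p$, which means that $\nabla f(x)=e+p$.

Similarly, since $B=0$, the functional $\langle\sigma,\cdot\rangle$ takes the same value at $w$ and $u$. It takes smaller values at their reflections, because $\ell(\sigma)$, $\ell(u)$ and $\ell(w)=1-h$ are negative. Thus
$$Tx=P_C(x-e-p)=P_C(u+\sigma)=u.$$
Starting at $x_1=x$, we get $z_1=(1-\beta)x+\beta u=z$ and $x_2=w=Jx\ne x$. By symmetry, $x_3=x$. $\square$

**Corollary 1.** *Given $c,L>0$, there is a $\beta\in(0,1)$ for which every instance of Algorithm 1 converges weakly to a minimizer on every problem in $\mathcal P_L$ if and only if*
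$$cL<\frac{8(8+\sqrt{10})}{27}.$$
*The value $\beta=(4\sqrt{10}-5)/18$ works throughout this range.*

**Proof.** By Lemma 4 and Definition 1, $h$ is maximal at the value of $\beta$ given by $s=1/3$ in (3). Apply Theorems 1 and 2. $\square$

**Remark 2.** Theorem 1 cannot be obtained from the cocoercivity of $\nabla f$ and the monotonicity of $\partial g$ alone. Take $g=0$ and $c=1$. On $\mathbb R^2=\mathbb C$, replace $\nabla f$ by multiplication by a number $\mu$ with $|\mu|^2=L\operatorname{Re}\mu$. This operator is $1/L$-cocoercive. One stationary iteration multiplies $|x_n|^2$ by
$$\big(1+(L-2)\operatorname{Re}\mu\big)\big(1+\beta(\beta L-2)\operatorname{Re}\mu\big).$$
If $L>2(1+\beta)/(1+\beta^2)$, this factor exceeds $1$ for small $\operatorname{Re}\mu>0$. The bound $2(1+\beta)/(1+\beta^2)$ is smaller than $h(\beta)$ for every $\beta\in(0,1)$.

## 4. Applications

In [5], the output weights of a regularized extreme learning machine are computed from the LASSO problem
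$$\min_\xi\ \|\mathbf H\xi-\mathbf T\|_2^2+\nu\|\xi\|_1,\qquad L=2\|\mathbf H\|^2.$$
For $\beta=1/2$, Theorem 1 extends the admissible step sizes of Algorithm 1 from $(0,2/L)$ to $(0,3/L)$.

For every $\beta\ge\beta_*$, the threshold is sharp already for LASSO problems. Indeed, take $c=1$, $h=1+1/\beta$, $f(\xi)=\frac h2(\xi-1-\nu/h)^2$ and $g(\xi)=\nu|\xi|$. The unique minimizer is $1$, and $T_1\xi-1=(1-h)(\xi-1)$ near $1$. The stationary algorithm therefore fixes every point sufficiently close to $1$.

The longer steps retain the usual order of convergence of the objective.

**Theorem 3.** *Let $(f,g)\in\mathcal P_L$ and $cL<h(\beta)$. In the stationary case of Algorithm 1, $F(z_n)-F^*=o(1/n)$.*

**Proof.** Take $c=1$ and $T=T_1$, and let $x^*$ be a minimizer. The descent lemma, convexity and Lemma 1(ii) give
$$F(T\xi)-F^*\le\langle\xi-T\xi,\xi-x^*\rangle+\tfrac L2\|\xi-T\xi\|^2.$$
Apply this at $x_n$ and $z_n$ with the weights $\beta$ and $1$:
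$$\beta\big(F(u_n)-F^*\big)+F(x_{n+1})-F^*\le\tfrac12\|x_n-x^*\|^2-\tfrac12\|x_{n+1}-x^*\|^2+O(\rho_n^2).$$
By Theorem 1, the left side is summable. By convexity, so is $F(z_n)-F^*$ for $n\ge2$.

The bracket in the definition of $V(z)$ is at most $F(Tz)$. Hence the sequence
$$(V+\varepsilon F)(z_n)-(1+\gamma h+\varepsilon)F^*,\qquad n\ge2,$$
is bounded above by a summable sequence. By Proposition 1, it is nonincreasing and at least $\varepsilon(F(z_n)-F^*)\ge0$. A nonnegative, nonincreasing, summable sequence is $o(1/n)$. $\square$

When $g=0$, the stationary algorithm is gradient descent with two alternating step sizes. The same Lyapunov function determines its whole convergence region.

**Theorem 4.** *Let $0<c'<c$. Gradient descent with the step sizes $c',c,c',c,\dots$ converges weakly to a minimizer for every $(f,0)\in\mathcal P_L$ and every starting point if and only if*
$$c-c'<\frac2L\qquad\text{and}\qquad\frac1{c'}+\frac1c>L.$$

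**Proof.** Put $\beta=c'/c$ and $\bar h=\min\{2/(1-\beta),1+1/\beta\}\le2+\sqrt2$. The two conditions say that $cL<\bar h$. They are necessary because the one-dimensional examples in Theorem 2, with $h=2/(1-\beta)$ and $h=1+1/\beta$, work for every $\beta$.

For $\beta\ge1/2$, sufficiency follows from Theorem 1. Let $\beta<1/2$, and use $h=\bar h$ and $\lambda=\gamma=\beta$ in place of the constants of Lemma 5. Then (7) holds and $h<4$. In the stationary case, the only other fact from Lemma 5 used in Proposition 1 and Theorem 1 is that $R\ge0$ along the iteration.

Since $g=0$, we have $r=d-p$. Hence $B=0$ and $\beta p+\beta e=d$, so $R=\Psi-\beta A$. Direct substitution gives
$$\Psi-\frac{h-1}hA=\frac{4h-2-h^2}{2h}\times\begin{cases}\|p\|^2,&h=2/(1-\beta),\\ \|v\|^2,&h=1+1/\beta.\end{cases}$$
This is nonnegative for $2<h\le2+\sqrt2$. As $A\ge0$ and $(h-1)/h>\beta$, we conclude that $R\ge0$. $\square$

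The limiting pair $(1.5/L,3/L)$ of [7] lies on the boundary of this region, whose corner is $(\sqrt2/L,(2+\sqrt2)/L)$. By Lemma 4(ii), allowing a proximal term lowers the threshold exactly when $1/3<\beta<\beta_*$.

## 5. Numerical Illustration

Table 1 lists rounded values of the formulas proved above. No proof depends on these values.

**Table 1.** Bounds on $cL$.

| $\beta$ | Range in [5] | Exact threshold $h(\beta)$ | Exact threshold for $g=0$ (stationary case) |
|---|---|---|---|
| $1/4$ | 2 | 2.667 | 2.667 |
| $1/3$ | 2 | 3 | 3 |
| $(4\sqrt{10}-5)/18\approx0.425$ | 2 | 3.307 | 3.353 |
| $\beta_*\approx0.438$ | 2 | 3.281 | 3.281 |
| $1/2$ | 2 | 3 | 3 |
| $3/4$ | 2 | 2.333 | 2.333 |

At the optimal weight, the cycle of Theorem 2 can be realized with $d=(1,0)$ and $J(\xi_1,\xi_2)=(-\xi_2,-\xi_1)$. Its points are
$$x_1\approx(1.231,\,0.534),\qquad Tx_1\approx(-1.122,\,0.534),$$
$$z_1\approx(0.231,\,0.534),\qquad x_2\approx(-0.534,\,-1.231).$$

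## 6. Conclusions

Under the parameter conditions of Algorithm 1, the step-size bound $2/L$ of [5] can be replaced by $h(\beta)/L$, and by nothing larger, for every $\beta\in(0,1)$. The best choice of $\beta$ gives $8(8+\sqrt{10})/(27L)$. In every case, an orbit of period at most two in dimension at most two attains the threshold. The exact threshold for inner weights that vary in an interval without converging is not determined here.
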